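\documentclass[oribibl]{llncs}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noend,ruled]{algorithm2e}
\usepackage[T1]{fontenc}

\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Sim}{\mathrm{sim}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathcal{R}}

\title{Multi-Parameter Combinatorial Auctions\\ with Partially Public Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study auctions in which agent $i$ values a set $S$ of items at $\sum_{j=1}^d v_{ij}f_j(S)$, where the nonnegative functions $f_j$ are public and the nonnegative multipliers $v_{ij}$ are private. For $d=1$ it is known that every approximation algorithm for welfare can be made truthful at almost no loss. We show that this holds for every constant $d$: any $\alpha$-approximation algorithm yields a truthful $(1-\varepsilon)\alpha$-approximation, by a deterministic reduction that takes polynomial time for fixed $d$ and $\varepsilon$. For unrestricted $d$ we obtain the factor $\Omega(\alpha/(d^{2/3}\log^2 d))$ in polynomial time, whatever the numbers of agents and items.

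Both reductions work for every linear welfare problem that is symmetric in the agents. For this wider class they are nearly optimal among truthful-in-expectation reductions that output a relabeled answer of the black box. We characterize the number of calls such reductions need by a covering number, up to polynomial factors and one extra parameter, and we determine the whole trade-off between calls and loss up to factors polylogarithmic in $d$. In particular the exponent $2/3$ is tight. If agents may also be dropped, it remains tight for maximal-in-distributional-range mechanisms.
\end{abstract}

\section{Introduction}

In a combinatorial auction a set $\mathcal{J}$ of $m$ items is divided among $n$ agents, with the aim of maximizing the sum of their values. When the valuations are entirely private, truthfulness can be very expensive. For monotone submodular valuations accessed by value queries there is a $(1-1/e)$-approximation algorithm \cite{Von08}, yet every efficient truthful mechanism loses a factor polynomial in $m$ \cite{Dob11,DV11}.

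Goel, Karande and Wang \cite{GKW10} proposed to escape such bounds by splitting a valuation into a common part, which the auctioneer can measure, and a private part. They treated valuations $v_if(S)$ with a public function $f$ and one private number $v_i$, and turned any $\alpha$-approximation algorithm into a truthful $\Omega(\alpha/\log n)$-approximation. Huang, Wang and Zhou \cite{HWZ11} improved the factor to $(1-\varepsilon)\alpha$. So truthfulness is almost free with one private number and costly with a private function. This paper is about what happens in between: how does the cost grow with the size of the private part?

The question already arises for television advertising, the application behind \cite{GKW10}. With one parameter, all advertisers must rank all sets of ad-slots in the same order. But a toy maker and a pension fund want different viewers. If the audience is divided into $d$ demographic groups, the network can measure the number $f_j(S)$ of viewers in group $j$ who are reached by the slots $S$, while only advertiser $i$ knows the worth $v_{ij}$ of one such viewer. This leads to the following problem.

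\medskip
\noindent\textbf{\textsc{$d$-parameter combinatorial auctions with partially public valuations}}: There are \emph{public} functions $f_1,\dots,f_d:2^{\mathcal{J}}\to\mathbb{R}_{\geq0}$, and agent $i$ holds \emph{private} multipliers $v_{i1},\dots,v_{id}\geq 0$. We seek a truthful mechanism that chooses a partition $S_1,\dots,S_n$ of $\mathcal{J}$ with large welfare $\sum_{i,j}v_{ij}f_j(S_i)$. We may call a non-truthful black box that is $\alpha$-approximate for all nonnegative multipliers.
\medskip

Our mechanisms use only one property of auctions: permuting the bundles among the agents preserves feasibility. Following \cite{HWZ11}, we call problems with this property \emph{symmetric}. A reduction that turns the factor $\alpha$ into $\alpha/C$ is said to have \emph{loss} $C$.

\subsubsection*{Our Results and Techniques}

We prove three things.

\begin{enumerate}
\item \emph{A constant number of private parameters costs almost nothing.} For fixed $d$ and $\varepsilon$ there is a deterministic polynomial-time reduction with factor $(1-\varepsilon)\alpha$ (Theorem~\ref{thm:const}). For monotone submodular $f_1,\dots,f_d$, as in the television example, we get a deterministic truthful $(1-1/e-\varepsilon)$-approximation. The constant $1-1/e$ is optimal for value queries even without incentives.

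\item \emph{In polynomial time, $d$ parameters cost about $d^{2/3}$.} For every $d$ there is a deterministic polynomial-time reduction with loss $O(d^{2/3}\log^2d)$. More generally, with $(nd)^{\Theta(q)}$ calls the optimal loss, in the worst case over $n$ and over symmetric problems, is
\begin{equation}\label{eq:Lambda}
\Lambda(d,q)\ =\ 1+\Big(\frac{d^2}{q}\Big)^{1/3}+\sqrt{\frac{d}{\log (2q)}}
\end{equation}
up to factors polylogarithmic in $d$, for every fixed $\alpha<1$ (Theorem~\ref{thm:main}).

\item \emph{Black-box reductions for symmetric problems are equivalent to covers.} The number of calls needed for a given loss is a covering number of the nonnegative part of the unit sphere of $n\times d$ matrices, taken modulo the order of the rows. The equivalence holds up to polynomial factors, a small change in the loss and one extra parameter (Theorems~\ref{thm:cover} and~\ref{thm:converse}).
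\end{enumerate}

The lower bounds in the last two items apply to adaptive, randomized reductions that are truthful in expectation. They are proved in the black-box model of Chawla, Immorlica and Lucier \cite{CIL12}, adapted to symmetry: the reduction must output a relabeling of some answer of the black box. They concern the class of all symmetric problems, and they do not exclude better mechanisms that exploit further structure of auctions. If the reduction may also drop agents, we prove that the exponent $2/3$ is still optimal for maximal-in-distributional-range mechanisms (Theorem~\ref{thm:drop}).

The mechanisms of \cite{GKW10,HWZ11} guess the bids approximately and call the black box on each guess. We guess something else: the \emph{share} of the optimal welfare that each agent draws from each public function. For every guess we compute an approximately proportionally fair lottery, with the guessed shares as weights. The Cauchy--Schwarz inequality bounds the welfare of this lottery in terms of the Hellinger affinity between the guessed and the true shares. The bound is useful even for very rough guesses, and it removes the functions $f_j$ from the analysis. We are left with a geometric covering problem.

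Here is where the exponent $2/3$ comes from. Suppose that each agent draws her value evenly from $r$ of the functions, and that $D$ functions are in use overall, all equally often. Guessing uniform shares loses $d/r$. Guessing a single function loses $D$. Hashing the functions into $D$ bins and assigning one bin to each agent loses about $rd/D$, because the agents can afterwards be matched to suitable bins. The three losses multiply to $d^2$, so one of them is at most $d^{2/3}$. A random instance shows that no polynomial family of guesses does much better.

\subsubsection*{Future Directions}

We do not know whether a truthful-in-expectation reduction that may drop agents can beat the exponent $2/3$. It is also natural to ask for the best dependence on $d$ when the public functions are submodular, since our hard instances do not have this structure.

\subsubsection*{Related Work}

The closest papers are \cite{GKW10} and \cite{HWZ11}. The second of these also began the study of symmetric multi-parameter problems. For $d\geq2$, rounding the bids gives a loss of about $d$ in polynomial time, by treating one function at a time, and a loss of $1+\varepsilon$ in quasi-polynomial time for constant $d$. To our knowledge these were the best general guarantees known.

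Other prior-free reductions for multi-parameter agents are randomized and need special algorithms: one that certifies an integrality gap \cite{LS11}, or an FPTAS for a packing problem \cite{DR14}. Dughmi, Roughgarden and Yan \cite{DRY11} obtain the factor $1-1/e$ for explicit coverage valuations, with truthfulness in expectation. General reductions do exist for Bayesian incentive compatibility \cite{HL10,DHKN17}.

Without symmetry, black-box reductions lose a polynomial factor even for one parameter \cite{CIL12}. Lower bounds in other versions of the model appear in \cite{PS14,GLT19,BHL26}. From \cite{CIL12} we borrow the idea of passing a monotonicity constraint from agent to agent through a quantity that they all receive equally. The chain of levels in Theorem~\ref{thm:drop} is in the spirit of the gap amplification of Dughmi and Vondr\'ak \cite{DV11}. Our fair lotteries come from the convex program of Eisenberg and Gale \cite{EG59}, which we treat by the method of Frank and Wolfe \cite{FW56}. Goemans et al.\ \cite{GHIM09} use a related volume-maximization argument with an approximate oracle.

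\medskip
\noindent\textbf{Organization}: Section~\ref{prelim} fixes the model, and Section~\ref{basic} defines shapes and covers. Section~\ref{sfit} turns covers into mechanisms, settles the case of constant $d$, and shows that every reduction gives rise to a cover. Section~\ref{main} proves the trade-off \eqref{eq:Lambda}. The longer calculations are in the appendices.

\section{Preliminaries}\label{prelim}

\subsection{Symmetric Problems and Black-Box Reductions}

Boldface letters denote matrices with one row for each agent. We write $\ip{\bv}{\bx}=\sum_{i,j}v_{ij}x_{ij}$ and $\|\bx\|^2=\ip{\bx}{\bx}$. Row $i$ of $\bx$ is $\bx_i$. The \emph{relabeling} $\pi\bx$ is obtained by permuting the rows of $\bx$ by $\pi$.

A \emph{symmetric $d$-parameter problem} is a nonempty compact set $\X\subseteq\mathbb{R}_{\geq0}^{n\times d}$ of \emph{allocations} that is closed under relabeling. Under multipliers $\bv\in\mathbb{R}_{\geq0}^{n\times d}$, agent $i$ has value $\ip{\bv_i}{\bx_i}$, and $\OPT(\bv)=\max_{\bx\in\X}\ip{\bv}{\bx}$. In an auction, the partition $S_1,\dots,S_n$ is the allocation $x_{ij}=f_j(S_i)$. An \emph{$\alpha$-approximate black box} is a deterministic map $\B$ with $\B(\bv)\in\X$ and $\ip{\bv}{\B(\bv)}\geq\alpha\OPT(\bv)$ for all $\bv\geq0$.

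A \emph{reduction} knows $n$, $d$ and $\alpha$, but not $\X$. It receives the bids and calls $\B$ on nonnegative matrices of its choice, possibly adaptively and at random. It then outputs a relabeling of one of the answers, these being the allocations that it knows to be feasible. It has \emph{factor} $\beta$, or \emph{loss} $\alpha/\beta$, if its expected welfare is at least $\beta\,\OPT(\bv)$ for all $\X$, $\B$ and $\bv$. Bounds on the number of calls hold in every execution.

Our lower bounds count calls only. When we speak of running time, all entries are rational, a call counts as one step, and factors polynomial in the bit length of the entries are suppressed.

\subsection{Truthfulness and Maximal-in-Range Mechanisms}

A reduction is \emph{truthful in expectation} if, for every $\X$ and $\B$, there are payments under which each agent maximizes her expected value minus payment by bidding her true row, whatever the others bid. A deterministic reduction with this property is simply \emph{truthful}. Let $\bar\bx(\bv)$ be the expected output. Suppose that $\bv$ and $\bv'$ differ only in row $i$. Adding the two incentive constraints between them gives the usual weak monotonicity inequality
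\begin{equation}\label{eq:wmon}
\ip{\bv'_i-\bv_i}{\bar\bx_i(\bv')-\bar\bx_i(\bv)}\ \geq\ 0 .
\end{equation}

A \emph{maximal-in-range} mechanism fixes $\R\subseteq\X$ independently of the bids and returns a member of $\R$ of greatest welfare. VCG payments make it truthful \cite{NR07}. If $\R$ consists of all relabelings of $T$ allocations, the outcome and the payments are found by solving $(n+1)T$ maximum-weight bipartite matching problems. A \emph{maximal-in-distributional-range} mechanism optimizes in the same way over a fixed set of lotteries. It therefore satisfies
\begin{equation}\label{eq:midr}
\ip{\bv}{\bar\bx(\bv)}\ \geq\ \ip{\bv}{\bar\bx(\bv')}\qquad\text{for all }\bv,\bv' .
\end{equation}

\section{Notations and Basic Properties}\label{basic}

We write $\log$ for the logarithm to base $2$. A \emph{shape} is a nonnegative $n\times d$ matrix of norm $1$. Its squared entries form a probability distribution, which we think of as shares of the welfare. The \emph{mass} of a set of entries is the sum of their squares. For nonnegative matrices of equal dimensions let
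\[
\Sim(\ba,\bw)\ =\ \max_\pi\,\ip{\ba}{\pi\bw}.
\]

\begin{definition}[Cover]
For $0<\rho<1$, a \emph{$\rho$-cover} is a finite set $\W$ of shapes such that every shape $\ba$ satisfies $\Sim(\ba,\bw)^2\geq\rho$ for some $\bw\in\W$. The least size of a $\rho$-cover is denoted by $N(n,d,\rho)$.
\end{definition}

We often use the fact that the number of $T$-tuples of nonnegative integers with sum at most $KT$ is $\binom{KT+T}{T}\leq(e(K+1))^T$.

\medskip
\noindent\textbf{Envelopes}: The rows of a shape may have very different norms. We control them by a staircase whose steps double in width, as in \cite{GKW10}. Let $L=\floor{\log n}+1$, so that $2^L\leq2n$. For $0\leq\ell<L$, \emph{block} $\ell$ consists of the rows $i$ with $2^\ell\leq i<2^{\ell+1}$. It has $n_\ell\leq2^\ell$ rows. An \emph{envelope} is a sequence $h_\ell=\sqrt{k_\ell/(L2^\ell)}$, where $k_0,\dots,k_{L-1}$ are positive integers with sum at most $3L$. There are $\binom{3L}{L}\leq8^L$ envelopes, and each satisfies
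\begin{equation}\label{eq:env}
\sum_\ell n_\ell h_\ell^2\ \leq\ 3 .
\end{equation}

\begin{lemma}\label{lem:env}
Let $\ba$ be a shape whose rows are sorted by non-increasing norm. There is an envelope such that every row in block $\ell$ has norm at most $h_\ell$.
\end{lemma}
\begin{proof}
For $\ell\geq1$ we have $2^{\ell-1}\|\ba_{2^\ell}\|^2\leq\sum_{2^{\ell-1}<i\leq2^\ell}\|\ba_i\|^2$. Hence $\sum_{\ell\geq0}2^\ell\|\ba_{2^\ell}\|^2\leq2$, and we may take $k_\ell=\floor{L2^\ell\|\ba_{2^\ell}\|^2}+1$.\qed
\end{proof}

\section{Shape-Fitting Mechanisms}\label{sfit}

Suppose we knew the share $p_e$ of the optimal welfare that comes from each position $e=(i,j)$, but not the bids. A natural choice would be the lottery over $\X$ whose mean $\bb$ maximizes $\sum_ep_e\ln b_e$. An approximate black box does not let us find this lottery. It does let us satisfy its first-order condition up to a factor close to $\alpha$, and this is all we need.

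First call $\B$ on each of the $nd$ matrices that have a single entry $1$ and zeros elsewhere. Let $\bb^0$ be the average of the answers. Then
\begin{equation}\label{eq:start}
b^0_e\ \geq\ \frac{\alpha}{nd}\,\max_{\bx\in\X}x_e\qquad\text{for every position }e.
\end{equation}
Call $e$ \emph{live} if $b^0_e>0$. All allocations vanish at the other positions, so we may assume that a live position exists. Sums over $e$ range over the live positions. Fix $0<\delta<1/2$, and let $p$ be a probability distribution on the live positions with $p_e\geq\tau:=\delta/(nd)$ for all $e$.

\medskip
\begin{algorithm}[H]
\caption{FairLottery$(p)$\label{alg:fair}}
$\bb\leftarrow\bb^0$;\quad $\eta\leftarrow\delta\tau/8$\;
\While{true}{
  let $u_e=p_e/b_e$ at live positions and $u_e=0$ elsewhere\;
  $\bx\leftarrow\B(\bu)$\;
  \If{$\ip{\bu}{\bx}\leq1+\delta$}{\Return $\bb$\;}
  $\bb\leftarrow(1-\eta)\bb+\eta\bx$\;
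}
\end{algorithm}

\begin{lemma}\label{lem:fair}
Algorithm~\ref{alg:fair} makes $O(nd\,\delta^{-3}\log(2nd/\alpha))$ calls. It returns a convex combination $\bb$ of answers of $\B$ such that $\sum_ep_ex_e/b_e\leq(1+\delta)/\alpha$ for all $\bx\in\X$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fair}.\qed
\end{proof}

The \emph{shape-fitting mechanism} for a cover $\W$ runs Algorithm~\ref{alg:fair} once for each $\bw\in\W$, with $p_e$ proportional to $(1-\delta)w_e^2+\tau$ on the live positions. These numbers sum to at most $1$, so $p_e\geq(1-\delta)w_e^2+\tau$. The range $\R$ consists of all relabelings of all answers received. The mechanism then reads the bids and returns the best allocation in $\R$. The lotteries serve only to choose the calls, and the mechanism is deterministic.

\begin{theorem}\label{thm:cover}
If $\W$ is a $\rho$-cover, the shape-fitting mechanism is truthful, has factor $(1-2\delta)\alpha\rho$, and makes $O(|\W|\,nd\,\delta^{-3}\log(2nd/\alpha))$ calls.
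\end{theorem}
\begin{proof}
The range does not depend on the bids, so the mechanism is truthful. Let $\bx$ be optimal for $\bv$, with $\OPT(\bv)>0$. The entries $a_e=\sqrt{v_ex_e/\OPT(\bv)}$ form a shape. Choose $\bw\in\W$ with $\Sim(\ba,\bw)^2\geq\rho$. Both $\X$ and $\R$ are closed under relabeling, so we may relabel $\bv$ and $\bx$ and assume that $\ip{\ba}{\bw}^2\geq\rho$. Let $p$ and $\bb$ be the weights and the output of the run for $\bw$. By Cauchy--Schwarz and Lemma~\ref{lem:fair},
\[
(1-\delta)\rho\,\OPT(\bv)\ \leq\ \Big(\sum_e\sqrt{v_ex_ep_e}\Big)^2\ \leq\ \Big(\sum_ev_eb_e\Big)\Big(\sum_e\frac{p_ex_e}{b_e}\Big)\ \leq\ \frac{1+\delta}{\alpha}\,\ip{\bv}{\bb}.
\]
Since $\bb$ is a convex combination of members of $\R$, one of them has welfare at least $\ip{\bv}{\bb}$. Finally, $(1-\delta)/(1+\delta)\geq1-2\delta$.\qed
\end{proof}

The covers constructed below are listed by direct enumeration, and their squared entries are rationals of polynomial length. For rational $\delta$, so are the coefficients of the convex combinations in Algorithm~\ref{alg:fair}. The running time is thus polynomial in the bound on the number of calls.

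\subsection{A $(1-\varepsilon)\alpha$-factor Mechanism for Constant $d$}

Our first cover rounds the rows within each block of an envelope.

\begin{theorem}\label{thm:const}
For $0<\varepsilon<1$ there is a deterministic truthful reduction with factor $(1-\varepsilon)\alpha$ and running time $(2n)^{(2/\varepsilon)^{O(d)}}\cdot\mathrm{poly}(\log(2/\alpha))$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:cover} with $\delta=1/\ceil{4/\varepsilon}$, it suffices to list a $(1-\varepsilon/2)$-cover of size $(2n)^{(2/\varepsilon)^{O(d)}}$. Let $K=\ceil{\sqrt{12/\varepsilon}}$. Sort the rows of a shape $\ba$, take an envelope from Lemma~\ref{lem:env}, and change each block $\ell$ in two steps.

First round every entry down to a multiple of $h_\ell/(K\sqrt d)$. This moves each row by at most $h_\ell/K$. In this unit, a rounded row is a nonnegative integer vector with norm at most $K\sqrt d$, and hence with sum at most $Kd$. There are at most $T=\binom{Kd+d}{d}\leq(e(K+1))^d$ such vectors.

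Next let $g=\ceil{n_\ell/(TK^2)}$. Replace as few rows as possible by zero so that the multiplicity of every nonzero row is divisible by $g$. At most $T(g-1)\leq n_\ell/K^2$ rows are replaced.

By \eqref{eq:env}, the resulting matrix $\bw$ satisfies $\|\ba-\bw\|^2\leq\sum_\ell2n_\ell h_\ell^2/K^2\leq\varepsilon/2$. Thus $\bw\neq0$, and projecting $\ba$ on the line through $\bw$ gives $\ip{\ba}{\bw/\|\bw\|}^2\geq1-\varepsilon/2$.

Given the envelope, a block of $\bw$ is determined up to the order of its rows by its multiplicities divided by $g$. These are at most $T$ nonnegative integers with sum at most $TK^2$. So the cover needs at most $8^L(e(K^2+1))^{TL}=(2n)^{(2/\varepsilon)^{O(d)}}$ shapes.\qed
\end{proof}

\begin{corollary}\label{cor:sub}
Fix $d$ and $\varepsilon>0$. If $f_1,\dots,f_d$ are nonnegative monotone submodular functions given by value oracles, there is a deterministic truthful polynomial-time mechanism with factor $1-1/e-\varepsilon$.
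\end{corollary}
\begin{proof}
For any nonnegative multipliers, welfare maximization is the maximization of a monotone submodular function of agent--item pairs subject to a partition matroid. Buchbinder and Feldman \cite{BF24} give a deterministic polynomial-time $(1-1/e-\varepsilon')$-approximation for this problem, for every fixed $\varepsilon'>0$. Use it as the black box.\qed
\end{proof}

No algorithm beats $1-1/e$ by a constant with polynomially many value queries, even for identical valuations \cite{MSV08}.

\subsection{Every Reduction Yields a Cover}

Shape-fitting is a restricted method: it is deterministic and makes all its calls before it sees the bids. We now show that, once there is one more parameter, no truthful reduction does substantially better.

\begin{theorem}\label{thm:converse}
Let $\alpha,\rho,\delta\in(0,1)$. Suppose that a reduction for symmetric problems with $n$ agents and $d+1$ parameters is truthful in expectation, has factor $(1+\delta)\alpha\rho$, and makes at most $Q$ calls. Then
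\[
N\big(n,d,(1-\delta)\rho\big)\ \leq\ Q\cdot\Big(1+\frac{2nd}{\delta\alpha\rho}\ln\frac{6}{\delta\sqrt\rho}\Big).
\]
\end{theorem}
\begin{proof}
Let $\sigma=\sqrt\rho$ and $\beta=\delta\alpha\rho/2$. Fix a shape $\ba$. Call a shape $\bu$ \emph{near} $\ba$ if $\Sim(\bu,\ba)>\sigma$, and \emph{far} otherwise. Write $(\bx\,|\,t)$ for the matrix $\bx$ with an additional column whose entries all equal $t$. Let
\[
\X_{\ba}\ =\ \{(\pi\ba\,|\,1):\pi\text{ a permutation}\}\ \cup\ \{(\alpha\sigma\bu\,|\,\alpha):\bu\text{ far}\}.
\]
Allocations of the first kind are called \emph{marked}.

\emph{The black box.} Write the first $d$ columns of a query as $\lambda\bu$, where $\lambda\geq0$ and $\bu$ is a shape (a fixed one if $\lambda=0$). Let $z$ be the sum of its last column. If $\bu$ is near, $\B_\ba$ returns the best marked allocation, which has welfare $\lambda\,\Sim(\bu,\ba)+z$. If $\bu$ is far, it returns $(\alpha\sigma\bu\,|\,\alpha)$, which has welfare $\alpha(\lambda\sigma+z)$. No allocation has welfare above $\lambda\max\{\sigma,\Sim(\bu,\ba)\}+z$, so $\B_\ba$ is $\alpha$-approximate.

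\emph{Removing $\ba$ from the bids.} Let $\Gamma=n/((1-\alpha)\beta)$ and $\bv^0=(\ba\,|\,0)$. Obtain $\bv^k$ by replacing each of the first $k$ rows of $\bv^0$ by $(0,\dots,0,\Gamma)$. Let $P_k$ be the probability of a marked output on the bids $\bv^k$. Under $\bv^0$ the optimum is $1$, and an unmarked allocation has welfare at most $\alpha\sigma^2=\alpha\rho$. The guarantee of the reduction therefore gives $P_0\geq\delta\alpha\rho=2\beta$.

On the bids $\bv^k$, the expected last coordinate of every agent is $\alpha+(1-\alpha)P_k$. Also, the row $\bv^0_k$ gives every allocation a value in $[0,1]$. So inequality \eqref{eq:wmon} for agent $k$ implies $\Gamma(1-\alpha)(P_k-P_{k-1})\geq-1$. Summing over $k$ gives $P_n\geq\beta$. The bids $\bv^n$ do not depend on $\ba$.

\emph{Extracting a cover.} Run the reduction on $\bv^n$ for at most $Q$ calls, and answer every query as if its shape were far. Let $U$ be the random set of shapes queried. Its distribution does not depend on $\ba$. If no member of $U$ is near $\ba$, the run is identical to the run against $\B_\ba$ with the same coins, and the output is unmarked. Hence, for every $\ba$, the set $U$ contains a shape near $\ba$ with probability at least $\beta$.

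Let $\gamma=\delta\sigma/2$. By the usual volume bound, the set of shapes has a $\gamma$-net of at most $(3/\gamma)^{nd}$ shapes. Take the union of $\floor{\beta^{-1}nd\ln(3/\gamma)}+1$ independent copies of $U$. With positive probability it contains a shape near each point of the net. Every shape then has similarity at least $\sigma-\gamma$ to a member of the union, and $(\sigma-\gamma)^2\geq(1-\delta)\rho$.\qed
\end{proof}

\section{The Main Result}\label{main}

We now estimate the covering numbers when $d$ is large. In this section $\alpha\in(0,1)$ is fixed, and hidden constants in statements about reductions may depend on it. Recall $\Lambda(d,q)$ from \eqref{eq:Lambda}.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and $q\geq1$ be integers. The following hold for symmetric $d$-parameter problems.
\begin{enumerate}
\item[(i)] For every $n$ there is a deterministic truthful reduction with running time $(nd)^{O(q)}$ and loss $O(\Lambda(d,q)\log^{5/2}d)$. For $q=1$ the loss is $O(d^{2/3}\log^2d)$.
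\item[(ii)] For some $n$, every reduction that is truthful in expectation and makes at most $(nd)^q$ calls has loss
\[
\Omega\Big(1+\frac{(d^2/q)^{1/3}}{\log^2d}+\sqrt{\frac{d}{\log(qd)}}\Big),
\]
and in particular $\Omega(\Lambda(d,q)/\log^2d)$.
\end{enumerate}
\end{theorem}

Taking $q$ constant gives the following.

\begin{corollary}
Over all symmetric $d$-parameter problems, the optimal loss of a truthful reduction with polynomially many calls is $d^{2/3}$ up to a factor $O(\log^2d)$, with or without randomization.
\end{corollary}

At the other end of the trade-off, the form of the running time in Theorem~\ref{thm:const} is necessary.

\begin{corollary}
Suppose that a truthful-in-expectation reduction for symmetric problems has constant loss and makes at most $(nd)^{q(d)}$ calls for all $n$ and $d$. Then $q(d)=2^{\Omega(d)}$. For every fixed $\varepsilon>0$, the loss $1+\varepsilon$ is attained with $q(d)=2^{O(d)}$.
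\end{corollary}

\subsection{Constructing the Cover $\W$}

\noindent\textbf{Overview}: We approximate a single block by a \emph{mask}, that is, a nonzero matrix of zeros and ones. The masks are of the three kinds described in the introduction. Naming a mask takes $O(q\log d)$ bits, while we can afford only $O(q)$ bits per block on average. So we name masks for about one block in every $\log d$, and give up the other blocks.

Let $|\bM|$ be the number of ones in the mask $\bM$, and put
\[
t=\min\Big\{d,\ \max\Big\{1,\Big\lfloor\frac{\log q}{\log(d+1)}\Big\rfloor\Big\}\Big\},\qquad C=\Big(\frac{d^2}{q}\Big)^{1/3}+\sqrt{\frac dt}.
\]

\begin{lemma}\label{lem:block}
For every $k$ one can list $d^{O(q)}$ masks of dimensions $k\times d$ with the following property. If $\ba$ is a nonnegative $k\times d$ matrix with row norms at most $1$ and mass at least $k/6$, then some listed mask $\bM$ satisfies $\Sim(\ba,\bM)^2\geq\kappa\,k\,|\bM|$, where $\kappa=\Omega(1/(C\log d))$.
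\end{lemma}
\begin{proof}
See Appendix~\ref{app:block}.\qed
\end{proof}

\begin{lemma}\label{lem:coarse}
For every $n$ one can list an $\Omega(1/(C\log^2d))$-cover of size $(nd)^{O(q)}$.
\end{lemma}
\begin{proof}
Sort the rows of a shape $\ba$ and take an envelope from Lemma~\ref{lem:env}. Call block $\ell$ \emph{full} if its mass is at least $n_\ell h_\ell^2/6$. By \eqref{eq:env}, the other blocks have total mass at most $1/2$. Hence the sum of $n_\ell h_\ell^2$ over the full blocks is at least $1/2$. Let $G=\ceil{\log d}$. For some residue class modulo $G$, the set $J$ of full blocks with index in that class satisfies
\[
Z\ :=\ \sum_{\ell\in J}n_\ell h_\ell^2\ \geq\ \frac1{2G}.
\]
For $\ell\in J$, apply Lemma~\ref{lem:block} to block $\ell$ of $\ba$ divided by $h_\ell$, obtaining a mask $\bM^\ell$. Let $\bw$ equal $h_\ell\sqrt{n_\ell/|\bM^\ell|}\;\bM^\ell$ on each block $\ell\in J$, and zero elsewhere. Then $\|\bw\|^2=Z$. Permuting rows within blocks gives $\Sim(\ba,\bw)\geq\sum_{\ell\in J}\sqrt\kappa\,n_\ell h_\ell^2=\sqrt\kappa Z$. Therefore
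\[
\Sim(\ba,\bw/\|\bw\|)^2\ \geq\ \kappa Z\ =\ \Omega\big(1/(C\log^2d)\big).
\]
The matrix $\bw$ is determined by the envelope, the residue class, and a listed mask or zero for each of the at most $L/G+1$ blocks in the class. Since $d^{L/G}\leq2^L\leq 2n$, the number of possibilities is at most $8^LG\,(d^{O(q)})^{L/G+1}=(nd)^{O(q)}$.\qed
\end{proof}

\subsection{Shapes That Escape Every Small Cover}

Let $1\leq r\leq d$ be an integer and let $H=\floor{d/r}$. Fix $r$ disjoint groups of $H$ columns each. Build a zero-one matrix $\bA$ by placing, in every row, a single one in each group. The ones are placed in a fixed order. We require that, given the earlier choices, each column of the group is chosen with probability at most $2/H$. Independent uniform choices are an example. We call $\ba=\bA/\sqrt{nr}$ a \emph{random $r$-sparse shape}.

\begin{lemma}\label{lem:hide}
Let $\ba$ be a random $r$-sparse shape, let $s\geq1$, and put $s'=s+n\ln n$. For every fixed shape $\bu$, with probability at least $1-2e^{-s}$,
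\[
\Sim(\bu,\ba)^2\ =\ O\Big(\frac rd+\min\Big\{\frac{s'}{nr},\ \frac{s}{nr}+\frac{s'}{d}\Big\}\Big),
\]
where the hidden constant is absolute.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:hide}.\qed
\end{proof}

One case will be used twice. Suppose that $s\leq\sqrt d$ and $n=r=\ceil{(ds)^{1/3}}$. Then $s\leq r\leq d$, $s'=O(r\log d)$ and $s/r^2\leq r/d$. The second term of the minimum gives
\begin{equation}\label{eq:twothirds}
\Sim(\bu,\ba)^2\ =\ O\big((s/d^2)^{1/3}\log d\big)\qquad\text{with probability at least }1-2e^{-s}.
\end{equation}

\begin{lemma}\label{lem:lower}
Let $\rho^*(d,q)=\min\{(q/d^2)^{1/3}\log^2d,\ \sqrt{\log(qd)/d}\}$. There is an absolute constant $c\geq1$ such that, whenever $d\geq2$, $q\geq1$ and $c\rho^*(d,q)<1$, some $n$ satisfies $N(n,d,c\rho^*(d,q))>(nd)^q$.
\end{lemma}
\begin{proof}
Suppose that $2e^{-s}<(nd)^{-q}$. By the union bound, for any $(nd)^q$ shapes $\bu$ there is a single $\ba$ for which all of them satisfy the estimate of Lemma~\ref{lem:hide}. It remains to choose the parameters.

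For the second term of $\rho^*$, take $n=qd$ and $s=q\ln(nd)+1$, so that $s'=O(n\ln n)$. If $\ln n\leq d$, let $r=\ceil{\sqrt{d\ln n}}$. The estimate becomes $O(r/d+(\ln n)/r)=O(\sqrt{\log(qd)/d})$. If $\ln n>d$, this bound holds trivially, because similarities of shapes are at most $1$.

For the first term, take $s=2q\ln d+1$. If $s\leq\sqrt d$, then \eqref{eq:twothirds} applies with some $n\leq d$ and gives $O((q/d^2)^{1/3}\log^2d)$. Otherwise $q=\Omega(\sqrt d/\log d)$. In that range the second term of $\rho^*$ is at most a constant times the first, so the previous paragraph suffices.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

For part (i), apply Theorem~\ref{thm:cover} with $\delta=1/4$ to the cover of Lemma~\ref{lem:coarse}. The loss is $O(C\log^2d)$. Since $t=\Omega(\min\{d,\log(2q)/\log d\})$, we have $C=O(\Lambda(d,q)\sqrt{\log d})$. For $q=1$ we have $C\leq2d^{2/3}$.

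For part (ii), note that the loss is always at least $\alpha$. So we may assume $d\geq3$, and it suffices to prove that the loss is $\Omega(1/\rho^*(d,q))$. Put $d'=d-1$ and $\rho=\frac43c\,\rho^*(d',Kq)$, where $K$ is a large integer depending only on $\alpha$. Then $1/d'\leq\rho=O(\rho^*(d,q))$. If $\rho\geq1$ we are done.

Otherwise Lemma~\ref{lem:lower} gives an $n$ with $N(n,d',\frac34\rho)>(nd')^{Kq}$. Suppose that a reduction for this $n$ is truthful in expectation, has factor $\frac54\alpha\rho$, and makes at most $(nd)^q\leq(nd')^{2q}$ calls. Theorem~\ref{thm:converse} with $\delta=1/4$ then gives $N(n,d',\frac34\rho)\leq(nd')^{2q+O(1)}$. Because $\rho\geq1/d'$, the constant in the exponent does not depend on $K$. This is a contradiction for large $K$, so the loss is at least $4/(5\rho)$.

The last statement of the theorem follows from $\log(qd)\leq\log(2q)\log d$.\qed

\subsection{Mechanisms That May Drop Agents}

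In many auctions an agent can be given nothing. To model this, suppose that $\X$ is also closed under replacing rows by zero, and let the reduction replace any rows of its output by zero. Our mechanisms remain valid. The proof of Theorem~\ref{thm:converse} fails, since the agents need no longer share their last coordinate. A different construction shows that the exponent $2/3$ survives for mechanisms based on VCG.

\begin{theorem}\label{thm:drop}
Fix $q$ and let $\alpha=1/2$. Every maximal-in-distributional-range reduction for symmetric $d$-parameter problems that makes at most $(nd)^q$ calls has loss $\Omega(d^{2/3}/\log^2d)$ for some $n\leq d$, even if it may drop agents.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:drop}.\qed
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:fair}}\label{app:fair}

Throughout the algorithm, $\bb$ is a convex combination of answers and is positive at the live positions. On termination, every $\bx\in\X$ satisfies $\alpha\ip{\bu}{\bx}\leq\ip{\bu}{\B(\bu)}\leq1+\delta$. This is the claimed inequality.

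To bound the number of calls, let $\Phi(\bb)=\sum_ep_e\ln b_e$. By \eqref{eq:start}, $\Phi$ never exceeds $\Phi(\bb^0)+\ln(nd/\alpha)$. Consider an iteration that does not terminate. Scale the numbers $x_e/b_e$ down to numbers $y_e$ with $\sum_ep_ey_e=1+\delta$. Then $0\leq y_e\leq2/\tau$, so
\[
\sum_ep_e(y_e-1)^2\ \leq\ \sum_ep_ey_e^2\ \leq\ 4/\tau .
\]
Since $\ln(1+z)\geq z-z^2$ for $z\geq-1/2$, the iteration increases $\Phi$ by at least
\[
\sum_ep_e\ln\big(1+\eta(y_e-1)\big)\ \geq\ \eta\delta-\frac{4\eta^2}{\tau}\ =\ \frac{\delta^2\tau}{16}.
\]
So there are at most $16nd\,\delta^{-3}\ln(nd/\alpha)$ such iterations.\qed

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

Note that $1\leq C\leq2d$. Put $r=d/C$. Call an entry of $\ba$ \emph{small} if its square is at most $1/r$, and \emph{large} otherwise. A row has fewer than $r$ large entries. In particular, large entries exist only if $r>1$.

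Let $d'$ be the power of two with $d\leq d'<2d$. Suppose first that $q\leq d$. Then $t=1$, so $r\leq\sqrt d\leq C$. Let $D$ be the least power of two that is at least $\max\{1,r^2\}$. It divides $d'$. Call a column \emph{light} if its large entries have mass at most $k/D$, and \emph{heavy} otherwise. There are at most $D$ heavy columns. If instead $q>d$, we declare all columns heavy.

One of the following three sets of entries has mass at least $k/18$.

\medskip
\noindent\textbf{Case 1 -- the small entries}: A small entry is at least $\sqrt r$ times its square, so the entries of $\ba$ sum to at least $\sqrt r\,k/18$. We list the all-ones mask. It satisfies
\[
\frac{\Sim(\ba,\bM)^2}{|\bM|}\ \geq\ \frac{rk^2}{18^2\,kd}\ =\ \Omega(k/C).
\]

\medskip
\noindent\textbf{Case 2 -- the large entries in light columns}: Call this set $F$. Here $q\leq d$. Identify the columns with distinct elements of the field of order $d'$, and split the field into $D$ equal parts numbered $0,\dots,D-1$. For an affine bijection $\varphi$ of the field, let $\mathrm{bin}(j)$ be the number of the part containing $\varphi(j)$. Let $\bM^\varphi$ have a one at $(i',j)$ exactly when $\mathrm{bin}(j)\equiv i'\pmod D$. We list the nonzero matrices $\bM^\varphi$. There are fewer than $4d^2$ of them, and $|\bM^\varphi|\leq kd'/D\leq2kd/r^2$.

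Choose $\varphi$ uniformly at random. Then $\mathrm{bin}(j)$ is uniform. Given $\varphi(j)$, any other column lies in a specified bin with probability at most $(d'/D)/(d'-1)\leq2/D$.

Form a bipartite multigraph between the rows of $\ba$ and the rows of $\bM^\varphi$. For $(i,j)\in F$ and $1\leq i'\leq k$, the triple $(i,j,i')$ is an edge between $i$ and $i'$ if $M^\varphi_{i'j}=1$. Its weight is $a_{ij}^2D/k$. Each triple is present with probability $1/D$, so the expected total weight equals the mass of $F$. The \emph{load} of a vertex is the total weight of its edges. Condition on the presence of $(i,j,i')$.
\begin{itemize}
\item Column $j$ contributes at most $1$ to the load of $i'$, because it is light. The other columns contribute at most $(2/D)(D/k)\|\ba\|^2\leq2$ in expectation.
\item Column $j$ contributes at most $(k/D+1)a_{ij}^2D/k\leq2$ to the load of $i$, because $a_{ij}^2\leq\min\{1,k/D\}$. The other columns contribute at most $k(2/D)(D/k)\|\ba_i\|^2\leq2$ in expectation.
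\end{itemize}
So the two loads have conditional expected sum at most $7$. Dividing the weight of each edge by the sum of the loads of its ends gives a fractional matching. By Jensen's inequality its expected size is at least $(k/18)/7=k/126$. The bipartite matching polytope is integral, so for some $\varphi$ there is a matching of at least this size.

Extend this matching to a permutation of the rows. Each matched pair aligns a one of $\bM^\varphi$ with a large entry, so $\Sim(\ba,\bM^\varphi)\geq k/(126\sqrt r)$. Hence
\[
\frac{\Sim(\ba,\bM^\varphi)^2}{|\bM^\varphi|}\ \geq\ \frac{k^2}{126^2\,r}\cdot\frac{r^2}{2kd}\ =\ \Omega(k/C).
\]

\medskip
\noindent\textbf{Case 3 -- the large entries in heavy columns}: Their squares lie in $(1/d,1]$. So for some $\theta\leq1$, the set $F$ of those with squares in $(\theta/2,\theta]$ satisfies $\theta|F|\geq k/(18\ceil{\log d})$. We select a simple subset $F'\subseteq F$ with $|F'|\geq|F|/(4C)$.

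If $q\leq d$, repeat the following step $q$ times. Choose a column with the most entries of $F$ in the remaining rows, add these entries to $F'$, and delete their rows. If at the end $|F'|<|F|/(2r)$, then at least half of $F$ remained throughout, and each step added at least $|F|/(2D)$ entries. Thus $|F'|\geq|F|\min\{1/(2r),q/(2D)\}$. This is enough, since $r\leq C$ and $D/q\leq2d^2/(qC^2)\leq2C$. Every nonzero row of the indicator matrix of $F'$ is one of $q$ unit vectors, and these can be chosen in at most $d^q$ ways.

If $q>d$, keep $t$ entries of $F$ in each row, or all of them if there are fewer. Then $|F'|\geq|F|\min\{1,t/r\}\geq|F|/C$, since $r/t=d/(Ct)\leq C$. Every row of the indicator matrix lies in the fixed set of zero-one vectors with at most $t$ ones. This set has at most $(d+1)^t\leq q$ members.

In both cases $|F'|\geq k/(144d^2)$. Let $g=\ceil{k/(288qd^3)}$. Replace as few rows of the indicator matrix as possible by zero so that the multiplicity of every nonzero row is divisible by $g$. This removes at most $q(g-1)d\leq|F'|/2$ ones. The resulting mask $\bM$ is supported on $F$ and has $|\bM|\geq|F|/(8C)$. Therefore
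\[
\frac{\ip{\ba}{\bM}^2}{|\bM|}\ \geq\ \frac{\theta|\bM|}{2}\ =\ \Omega\Big(\frac{k}{C\log d}\Big).
\]
Up to the order of its rows, $\bM$ is determined by its at most $q$ permitted rows and their multiplicities divided by $g$. The latter sum to at most $288qd^3$. So it suffices to list $d^q(e(288d^3+1))^q=d^{O(q)}$ masks.\qed

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}

We use the following tail bound. Let $Y$ be a sum of random variables in $[0,\theta]$ that are revealed one at a time. Suppose that their conditional means are bounded by constants with sum at most $\mu$. Since $e^z\leq1+2z$ on $[0,1]$, we have $\mathbb{E}\,e^{Y/\theta}\leq e^{2\mu/\theta}$. Hence
\begin{equation}\label{eq:tail}
\Pr[Y\geq3\mu]\ \leq\ e^{-\mu/\theta}.
\end{equation}
Call the positions of the ones of $\bA$ \emph{hits}.

Let $\mu=2\sqrt{nd}/H$ and $\theta=\mu/s'$. For a permutation $\pi$, let $Y_\pi$ be the sum of $\min\{(\pi\bu)_{ij},\theta\}$ over the hits $(i,j)$. The entries of $\bu$ sum to at most $\sqrt{nd}$, so \eqref{eq:tail} applies. There are at most $e^{n\ln n}$ permutations. Thus, with probability at least $1-e^{-s}$, we have $Y_\pi<3\mu$ for all $\pi$.

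Next let $m_j$ be the mass of column $j$ of $\bu$, so that $\sum_jm_j=1$. Let $\mu'=2n/H$ and $\theta'=\mu'/s$, and let $Y'$ be the sum of $\min\{m_j,\theta'\}$ over the hits $(i,j)$. By \eqref{eq:tail}, $Y'<3\mu'$ with probability at least $1-e^{-s}$.

Assume that both events occur, and fix $\pi$. Call a hit \emph{big} if $(\pi\bu)_{ij}>\theta$. The other hits contribute at most $3\mu$ to $\ip{\pi\bu}{\bA}$, and there are at most $3s'$ big hits. We bound the contribution of the big hits in two ways.

Any $z$ entries of a shape sum to at most $\sqrt z$. So the big hits contribute at most $\sqrt{3s'}$.

Alternatively, at most $3s$ hits lie in columns with $m_j>\theta'$, and they contribute at most $\sqrt{3s}$. Since $(\pi\bu)_{ij}^2\leq m_j$, the squares of $\pi\bu$ at the remaining hits sum to at most $3\mu'$. By Cauchy--Schwarz, the big hits among them contribute at most $\sqrt{9s'\mu'}$.

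Altogether,
\[
\ip{\pi\bu}{\bA}\ \leq\ \frac{6\sqrt{nd}}{H}+\min\Big\{\sqrt{3s'},\ \sqrt{3s}+\sqrt{18s'n/H}\Big\}.
\]
Square this, divide by $nr$, and use $H\geq d/(2r)$.\qed

\section{Proof of Theorem~\ref{thm:drop}}\label{app:drop}

We may assume that $d$ is large. Let $K=\ceil{\log d}$. Split off $K$ \emph{panels} of $d_0=\floor{d/K}$ columns each. All allocations will vanish on the leftover columns. Put $s=(2q+4)\ln d$ and $n=r=\ceil{(d_0s)^{1/3}}$. For large $d$ we have $s\leq\sqrt{d_0}$ and $n\leq H/2$, where $H=\floor{d_0/r}$.

Draw independent random $r$-sparse shapes $\ba^1,\dots,\ba^K$ of dimensions $n\times d_0$, choosing the columns within each group uniformly without replacement. Each choice has conditional probability at most $1/(H-n)\leq2/H$, as required. The rows of each $\ba^\ell$ have disjoint supports and mass $1/n$. By \eqref{eq:twothirds} there is a $\sigma$ with $1/d\leq\sigma^2=O(d^{-2/3}\log^2d)$ such that any fixed shape $\bu$ has $\Sim(\bu,\ba^\ell)>\sigma$ with probability at most $2e^{-s}$. As before, we then call $\bu$ near $\ba^\ell$, and otherwise far.

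\medskip
\noindent\textbf{The allocations}: An allocation of \emph{level} $k\in\{0,\dots,K\}$ is given by one permutation $\pi$ and by matrices $\bu^1,\dots,\bu^K$, where $\bu^\ell$ is zero or a shape far from $\ba^\ell$. Its panel $\ell$ is
\[
t_\ell\,\pi\ba^\ell+\sigma\bu^\ell,\qquad\text{where}\quad
t_\ell=\begin{cases}1&\text{if }\ell<k,\\ 1/2&\text{if }\ell=k,\\ 0&\text{if }\ell>k.\end{cases}
\]
The set $\X$ consists of these allocations, with any rows replaced by zero.

\medskip
\noindent\textbf{The black box}: Write panel $\ell$ of a query as $\lambda_\ell\bw^\ell$, where $\lambda_\ell$ is its norm and $\bw^\ell$ is a shape, or is zero if $\lambda_\ell=0$. Let $k$ be the largest $\ell$ for which $\bw^\ell$ is near $\ba^\ell$, and let $k=0$ if there is none. The black box returns the best allocation of level $k$ that has $\bu^\ell=\bw^\ell$ for all $\ell>k$. Ties are broken using only the query and $\ba^1,\dots,\ba^k$.

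To see that this is $1/2$-approximate, take an optimal allocation $\bx$ with no dropped rows. Consider the candidate of level $k$ that shares the permutation and the matrices $\bu^1,\dots,\bu^k$ of $\bx$. On the panels $\ell\leq k$ it is entrywise at least $\bx/2$. On a panel $\ell>k$ it earns $\sigma\lambda_\ell$, while $\bx$ earns at most $2\sigma\lambda_\ell$.

\medskip
\noindent\textbf{Higher levels stay hidden}: Let the bids $\bv^k$ equal $\ba^k$ on panel $k$ and zero elsewhere. Given the shapes, let $\varepsilon_k$ be the probability that the run on $\bv^k$ receives an answer of level above $k$.

Consider the run in which every query is answered as if it were far on all panels above $k$, stopped after $(nd)^q\leq d^{2q}$ calls. Its queries are independent of $\ba^{k+1},\dots,\ba^K$. It agrees with the true run until one of its queries is near on a panel above $k$. By the union bound,
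\[
\mathbb{E}\sum_k\varepsilon_k\ \leq\ 2K^2d^{2q}e^{-s}\ \leq\ 1/d\ \leq\ \sigma^2 .
\]
Fix shapes for which $\varepsilon_k\leq\sigma^2$ for all $k$.

\medskip
\noindent\textbf{Welfare halves at each level}: Let $W_k=\ip{\bv^k}{\bar\bx(\bv^k)}$. Consider an output on the bids $\bv^k$ with $k\geq2$. Let $\phi$ be the fraction of agents that are not dropped and are fixed by its permutation $\pi$. The term $\sigma\bu^k$ contributes at most $\sigma^2$ to its welfare. The term $t_k\pi\ba^k$ contributes nothing if the level is below $k$, and at most $1$ if the level is above $k$. If the level is exactly $k$, this term contributes $\phi/2$, because the rows of $\ba^k$ have disjoint supports. In that case the same output has welfare at least $\phi$ under $\bv^{k-1}$. Using \eqref{eq:midr}, we get
\[
W_k\ \leq\ \sigma^2+\varepsilon_k+\tfrac12\ip{\bv^{k-1}}{\bar\bx(\bv^k)}\ \leq\ 2\sigma^2+\tfrac12W_{k-1}.
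\]
Since $W_1\leq2$, it follows that $W_K\leq4\sigma^2+2^{2-K}=O(\sigma^2)$. But $\OPT(\bv^K)\geq1/2$. The loss is therefore $\Omega(1/\sigma^2)=\Omega(d^{2/3}/\log^2d)$.\qed

\end{document}
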